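# Incremental Distributed PCA: The Optimal Rate for Arbitrary Data and a Faster Rate After One Shuffle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study principal component analysis (PCA) of $n$ samples held by $N$ agents, when an iteration may use only one agent and one message of size $O(d)$. Suppose that the squared sample norms are at most $R$, the eigengap is at least $\Delta$, and any $T$ consecutive iterations reach every agent. With $\kappa=R/\Delta$, Wang et al. (2023) obtained accuracy $\epsilon$ in $O(T\kappa^2\log(1/\epsilon))$ iterations. Later work made the dependence on $1/\Delta$ linear near the solution.

Under the same assumptions, we determine the optimal complexity of deterministic methods based on local matrix-vector products. It is $\Theta(T\kappa^{1/3}\log^{2/3}(1/\epsilon))$ when $\log(1/\epsilon)\le\kappa$, and we also give matching bounds for higher accuracies.

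We then show that this barrier disappears if the samples have been allocated at random once. A deterministic method following a fixed walk needs only $\widetilde O(N(1+\sqrt\kappa/n^{1/4})\log(1/\epsilon))$ iterations on any connected network. This matches accelerated variance reduction without drawing fresh random samples. When $n$ exceeds $\kappa^2$ by a logarithmic factor, the bound no longer depends on the eigengap.

## 1 INTRODUCTION

The first principal component of centered samples $x_1,\dots,x_n\in\mathbb R^d$ solves

$$
\min_{\|w\|=1}\ -w^\top Aw,\qquad A:=\frac1n\sum_{j=1}^n x_jx_j^\top. \tag{1}
$$

In the distributed problem, agent $i\in[N]$ holds $n_i$ of the samples, collected in a matrix $X_i$. Thus $A=\sum_iA_i$ with $A_i=X_iX_i^\top/n$.

We work in the incremental model of Wang et al. (2023). A token containing $O(d)$ numbers travels through the network. In each iteration, the agent $i$ holding it performs $O(dn_i)$ operations and passes it on. The number of iterations therefore measures both communication and local passes over data.

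Wang et al. (2023, Theorem 1) proved that their method, IARG-PCA, needs $O(T\kappa^2\log(1/\epsilon))$ iterations when started within angle $\pi/4$ of the solution. They asked whether the dependence on $1/\Delta$ could be made linear. Wang, Hu and Wai (2026) achieved this locally. Two questions remain: what is the best possible rate in this model, and must the cost of visiting all agents be multiplied by a power of $1/\Delta$?

### 1.1 Our Contributions

We answer both questions with methods that differ from IARG-PCA but use the same model.

- **The optimal rate for arbitrary data.** Under the assumptions of Wang et al. (2023), the error after $O(qT)$ iterations can be made at most $(1+\sqrt{q/\kappa})^{-cq}$ once $q\gtrsim\kappa^{1/3}$ (Theorem 1). This lowers the exponent of $\kappa$ to $1/3$ and gives superlinear convergence. A lower bound on the ring matches the resulting complexity up to an absolute constant, jointly in $N$, $\kappa$ and $\epsilon$ (Theorem 2).

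- **A faster rate after one shuffle.** For randomly allocated samples, the effective condition number is $1+\sigma/\Delta$, where $\sigma\approx\sqrt{R\lambda_1/n}$ and $\lambda_1=\|A\|$. Our method depends on the square root of this number (Theorem 3). Here $n$ is the total sample size, so the gain persists with one sample per agent. The key step is an operator-norm estimate for one pass over the shuffled data. It holds for all inputs simultaneously, so the same ordering can be reused indefinitely.

Both upper bounds allow any initial vector not orthogonal to the solution, including a random one.

**Table 1:** Iteration complexity for $R=1$ and constant initial alignment, in the worst case over $\lambda_1\le1$. The fifth row assumes $\log(1/\epsilon)\le1/\Delta$. The last three rows take $n=N$ and omit logarithmic factors.

| Method | Visiting order | Allocation | Iterations |
|---|---|---|---|
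| IARG-PCA (Wang et al., 2023) | any | any | $T\Delta^{-2}\log(1/\epsilon)$ |
| GRASSIA, broad basin (Wang et al., 2026) | any | any | $T\Delta^{-3/2}\log(1/(\Delta\epsilon))$ |
| GRASSIA, local region | any | any | $T\Delta^{-1}\log(1/\epsilon)$ |
| Lanczos, Chebyshev bound | any | any | $T\Delta^{-1/2}\log(1/\epsilon)$ |
| **Theorems 1 and 2** | any | any | $\Theta(T\Delta^{-1/3}\log^{2/3}(1/\epsilon))$ |
| VR-PCA (Shamir, 2015) | independent draws | any | $N+\Delta^{-2}$ |
| Accelerated shift-and-invert (Garber et al., 2016) | independent draws | any | $N+N^{3/4}\Delta^{-1/2}$ |
| **Theorem 3** | fixed walk | shuffled once | $N+N^{3/4}\Delta^{-1/2}$ |

### 1.2 Related Works

**Batch Algorithms for PCA:** The algorithm behind Theorem 1 is the Lanczos method (Golub and Van Loan, 2013). Superlinear convergence of Krylov methods and the removal of outlying eigenvalues are classical (Winther, 1980; Axelsson and Lindskog, 1986). For quadratic minimization, the exponent $1/3$ under a trace bound appears, up to logarithms, in Liu et al. (2023). Our contribution in this part is the sharp rate for distributed PCA, including its dependence on $\epsilon$.

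**Incremental Algorithms for PCA:** The closest works are IARG-PCA and its extension GRASSIA, which also computes higher-dimensional eigenspaces. Variance reduction improves the dependence on $n$ through independent sampling (Shamir, 2015; Garber et al., 2016), but on a ring each such draw costs order $N$ hops. We take the outer shift-and-invert scheme, the idea of the shift search, and the potential function from Garber et al. (2016). The update itself is a preconditioned inverse iteration (Knyazev and Neymeyr, 2003).

For convex problems, Shamir (2016) and Lee et al. (2017) run variance-reduced steps through randomly allocated data. Their stochastic steps consume fresh draws, whereas ours reuse one ordering.

**Distributed Algorithms for PCA:** DeEPCA (Ye and Zhang, 2021) and the accelerated method of Aguié et al. (2026) use network-wide gossip rounds. Their dependence on the relative eigengap has exponents $1$ and $1/2$, respectively. For i.i.d. data, Garber et al. (2017) precondition with one machine's samples and need $\widetilde O(1+\sqrt\kappa(N/n)^{1/4})$ rounds, each involving all agents. Theorem 3 saves a factor $N^{1/4}$ in the gap-dependent term. Lin et al. (2023) obtain an analogous saving for convex problems, using a master and independent sampling of agents.

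Our linear solver is an accelerated inexact proximal method in the style of Monteiro and Svaiter (2013) and Kovalev et al. (2022). Our lower bound uses the chain splitting of Arjevani and Shamir (2015) and Scaman et al. (2017), with the resisting oracle of Nemirovsky and Yudin (1983).

## 2 ALGORITHM DEVELOPMENT

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|u\|_B^2=u^\top Bu$. The constants $c,C>0$ and those hidden by $O(\cdot)$ are absolute.

Divide time into blocks of $T$ iterations, called *tours*, each of which reaches every agent. An agent acts on its first visit in a tour and otherwise relays the token. The sequence of first visits is the *order* of the tour.

In an *aggregation tour*, the token carries a vector $y$ and a running sum, to which agent $i$ adds $A_iy$. The result is $Ay$, whatever the order. Our first method needs only this operation.

> **Algorithm 1: Token Lanczos.** Input: a unit vector $w^0$ and an integer $q$.
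>
> 1. Run the Lanczos three-term recurrence on $\mathcal K_q=\operatorname{span}\{w^0,Aw^0,\dots,A^qw^0\}$, using one aggregation tour per product. Keep the tridiagonal matrix and the last two basis vectors. Stop early if the space becomes invariant.
> 2. Compute a leading unit eigenvector of the tridiagonal matrix.
> 3. Repeat the recurrence to assemble the corresponding vector $w\in\mathcal K_q$.

This takes at most $2q+1$ tours. The output maximizes the Rayleigh quotient over $\mathcal K_q$.

An aggregation tour keeps its query fixed. To exploit shuffled data, we also use tours that change the query after every sample. Fix $\sigma>0$, and set

$$
m=\lfloor n/2\rfloor,\qquad \eta=\frac8{m\sigma}.
$$

Number the samples as they are encountered in the tour. A *sweep* with shift $\nu$ and input $r$ computes

$$
y_0=\eta r,\qquad
y_j=y_{j-1}+\eta\big(r-\nu y_{j-1}+x_jx_j^\top y_{j-1}\big)\quad(1\le j\le m), \tag{2}
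$$

and returns

$$
S_\nu r:=\frac1{m+1}\sum_{j=0}^m y_j.
$$

This is an averaged inner loop of SVRG (Johnson and Zhang, 2013) for the system $(\nu I-A)y=r$, run in a prescribed order. The matrix $S_\nu$ depends on that order and need not be symmetric. The following routine uses it to solve $Bu=b$, where $B=\lambda I-A\succeq\mu I$.

> **Solve$(\lambda,\mu,b,\tau)$.** Let $\nu$ be the multiple of $\sigma$ in $[\lambda+\sigma,\lambda+2\sigma)$. Set
> $$\gamma=\nu-\lambda,\qquad a=\sqrt{\mu/\gamma},\qquad \beta=\frac a{1+a},\qquad u=z=0.$$
> Repeat the following $\lceil\log(2/\tau^2)/\log(1+a)\rceil$ times, then return $u$.
>
> 1. $y\leftarrow(u+\beta z)/(1+\beta)$.
> 2. $u\leftarrow y-S_\nu(By-b)$.
> 3. $z\leftarrow(1-\beta)z+\beta\big(u-(Bu-b)/\mu\big)$.

Each repetition uses two aggregation tours and one sweep. Our second method first places $\lambda$ slightly above $\lambda_1$. It then uses Solve to precondition the aggregated Riemannian gradient.

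> **Algorithm 2: Sweep-Preconditioned PCA.** Input: a unit vector $w^0$ and parameters $\alpha,\Lambda,\Delta,\sigma$. Set
> $$p=\lceil\log_2(2/\alpha)\rceil,\qquad \zeta=\tfrac18\min\{1,\sqrt{\sigma/\Delta}\},\qquad \lambda=2\Lambda,\qquad\mu=\Lambda.$$
>
> 1. Set $u=w^0$. Apply $u\leftarrow\mathrm{Solve}(\lambda,\mu,u,\alpha/(4p))$ a total of $p$ times. Set $\hat\mu=\|u\|^{-1/p}$.
> 2. If $\hat\mu>\zeta\Delta/2$, set $\lambda\leftarrow\lambda-\hat\mu/4$ and $\mu\leftarrow\hat\mu/4$, and return to Step 1.
> 3. For $s=0,1,\dots$, let $\tau_s=\zeta\alpha$ if $s\le p$ and $\tau_s=\zeta$ otherwise. Compute
> $$g^s=(I-w^s(w^s)^\top)Aw^s,\qquad \widetilde w=w^s+\mathrm{Solve}(\lambda,\mu,g^s,\tau_s),\qquad w^{s+1}=\widetilde w/\|\widetilde w\|.$$

### 2.1 Distributed Implementation

In both methods, the token carries $O(1)$ vectors and $O(d)$ scalars. Besides its samples, an agent stores only the index of the last tour in which it acted. Updates between tours are performed by the current token holder, so no master is needed. An iteration at agent $i$ costs $O(dn_i)$ operations, apart from the single tridiagonal eigenproblem in Algorithm 1.

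Every connected network with $N\ge2$ has a closed walk of length at most $2N-2$ through all agents, obtained by traversing a spanning tree. Repeating this walk gives $T\le2N-2$ and the same order in every tour. For irregular schedules, our bounds count all iterations spent waiting for a tour to finish.

## 3 MAIN RESULTS

The first three assumptions are those of Wang et al. (2023), up to changing $T$ by one.

**Assumption 1.** Every sample satisfies $\|x_j\|^2\le R$.

**Assumption 2.** The eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $A$ satisfy $\lambda_1-\lambda_2\ge\Delta>0$.

**Assumption 3.** Every agent is visited in any $T$ consecutive iterations.

Let $v_1,\dots,v_d$ be corresponding orthonormal eigenvectors. For a unit vector $w$, define

$$
\mathcal E(w)=1-\langle w,v_1\rangle^2.
$$

Since $\Delta\le\lambda_1\le\operatorname{tr}A\le R$, we have $\kappa=R/\Delta\ge1$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\mathcal E(w^0)<1$. For every integer $q\ge C\kappa^{1/3}$, Algorithm 1 uses at most $(2q+1)T$ iterations and returns $w$ with*

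$$
\mathcal E(w)\le\left(1+\sqrt{q/\kappa}\right)^{-cq}\frac{\mathcal E(w^0)}{1-\mathcal E(w^0)}. \tag{3}
$$

In particular, let $\mathcal E(w^0)\le1/2$, $\epsilon\le1/8$ and $L=\log(1/\epsilon)$. Accuracy $\mathcal E(w)\le\epsilon$ is reached in $O(TQ)$ iterations, where

$$
Q=\begin{cases}
\kappa^{1/3}L^{2/3},&L\le\kappa,\\[2pt]
L/\log(2L/\kappa),&L>\kappa.
\end{cases} \tag{4}
$$

For the converse, call a deterministic method a *product method* if it accesses the data only through queries $y\mapsto xx^\top y$, where $x$ is a sample of the current agent. The token moves across at most one link per iteration. The method may choose its route, make any prescribed finite number of adaptive queries per visit, and use unlimited memory and computation. This class contains IARG-PCA and Algorithms 1 and 2.

**Theorem 2.** *Let $\kappa\ge16$, let $q\ge1$ be an integer, and consider a ring whose size $N$ is a multiple of four. Let $n\ge80q$ be a multiple of $N$. For every product method and sufficiently large $d$, there are data satisfying Assumptions 1 and 2 with $n_i=n/N$, and an initial vector with $\mathcal E(w^0)\le1/2$, such that the output after $qN/4$ iterations satisfies*

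$$
\mathcal E(w)\ge\tfrac14\left(1+13\sqrt{q/\kappa}\right)^{-12q}.
$$

Thus the worst-case complexity of product methods on the ring is $\Theta(NQ)$. The hard instance places complementary samples far apart, which is unlikely under the next assumption.

**Assumption 4.** The concatenation of the agents' sample lists is a uniformly random permutation of a fixed dataset. The sizes $n_i$ are fixed.

Conditionally on the unordered dataset, this holds for i.i.d. or exchangeable samples. In that case no data need to be moved.

**Theorem 3.** *Suppose that Assumptions 1–4 hold. Fix $\Lambda\in[\lambda_1,R]$, $\delta\in(0,1)$, and a nonempty set $\Pi$ of agent orders, all independently of the shuffle. Set*

$$
\ell=\log\frac{2dn|\Pi|}{\delta},\qquad
\sigma=250\sqrt{\frac{R\Lambda\ell}{n}}, \tag{5}
$$

*and suppose that $\sigma\le\Lambda$. With probability at least $1-\delta$ over the shuffle, the following holds simultaneously for all schedules whose tour orders lie in $\Pi$, all unit $w^0$ and $\alpha>0$ with $|\langle w^0,v_1\rangle|\ge\alpha$, and all $\epsilon\in(0,1/2]$. Algorithm 2 reaches and maintains $\mathcal E(w^s)\le\epsilon$ after*

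$$
O\left(T\left[\frac{\log(1/\epsilon)}{\log(1+\sqrt{\Delta/\sigma})}
+\left(\log n+\sqrt{\frac\sigma\Delta}\right)\log^2\frac2\alpha\right]\right) \tag{6}
$$

*iterations.*

For the fixed walk of Section 2.1 we have $|\Pi|=1$. With the initial condition $\alpha=1/\sqrt2$ of Wang et al. (2023), the bound is at most

$$
O\left(N\left[1+\left(\frac{R\Lambda\ell}{n\Delta^2}\right)^{1/4}\right]\log\frac1\epsilon+N\log n\right).
$$

If $n\ge250^2R\Lambda\ell/\Delta^2$, this is $O(N\log(n/\epsilon))$.

**Remark 1.** Theorem 3 applies to every schedule allowed by Assumption 3. If the schedule is fixed in advance, let $\Pi$ contain the orders of its first $H$ tours, where $H$ bounds the length of the run. If it may depend on the data and the iterates, let $\Pi$ contain all $N!$ orders. Up to logarithms, the latter choice replaces $n$ by $n/N$ in $\sigma$.

**Remark 2.** One may always take $\Lambda=R$. A uniformly random $w^0$ satisfies the initial condition with $\alpha=\delta/\sqrt d$, except with probability $\delta$. If $\sigma>\Lambda$, the usual Lanczos factor $\sqrt{\lambda_1/\Delta}$ is already smaller than $\sqrt{\sigma/\Delta}$, so Algorithm 1 can be used instead.

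## 4 PROOFS OF THEOREMS 1–3

Theorem 1 uses the fact that bounded trace permits few large eigenvalues. Theorem 2 spends the same trace budget on a chain that the token must discover link by link. For Theorem 3, we isolate one event concerning the shuffle and argue deterministically on that event. The lemmas are proved in Appendix A.

### 4.1 Bounding the Krylov Error

Define

$$
\omega_q=\inf_{\deg P\le q,\ P(\lambda_1)=1}\ \max_{j\ge2}\frac{\lambda_1-\lambda_j}{\Delta}P(\lambda_j)^2.
$$

**Lemma 1.** *Under Assumptions 1 and 2:*

*(a) For every integer $k\ge1$, we have $\omega_q\le4^{-k}$ whenever $q\ge C(k+\kappa^{1/3}k^{2/3})$.*

*(b) For every $q\ge1$, we have $\omega_q\le\kappa(\kappa/q)^{2q}$.*

*Proof of Theorem 1.* Write $w^0=\sum_jc_jv_j$. For each admissible $P$, comparing the output with $P(A)w^0\in\mathcal K_q$ gives

$$
\Delta\mathcal E(w)\le\lambda_1-w^\top Aw
\le\frac{\sum_{j\ge2}(\lambda_1-\lambda_j)P(\lambda_j)^2c_j^2}{c_1^2}.
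$$

Hence $\mathcal E(w)\le\omega_q\mathcal E(w^0)/(1-\mathcal E(w^0))$.

Suppose that $q\le4\kappa$, and take $k=\lfloor c_0q^{3/2}/\sqrt\kappa\rfloor$. Then

$$
k+\kappa^{1/3}k^{2/3}\le(2c_0+c_0^{2/3})q.
$$

Choose $c_0$ small enough for Lemma 1(a). Then choose the constant in $q\ge C\kappa^{1/3}$ large enough that $k\ge1$. We obtain

$$
\omega_q\le\exp\big(-cq\sqrt{q/\kappa}\big)\le\big(1+\sqrt{q/\kappa}\big)^{-cq}.
$$

If $q>4\kappa$, then $\kappa\le(q/\kappa)^q$ and $q/\kappa\ge1+\sqrt{q/\kappa}$. Lemma 1(b) gives $\omega_q\le(1+\sqrt{q/\kappa})^{-q}$. ∎

### 4.2 Constructing the Hard Instance

*Proof of Theorem 2.* Put $D=4q$ and $a=R/(160q)$. Choose $\xi\in(0,1)$ with $a(1-\xi)^2/\xi=\Delta$. Then

$$
\xi^{-1/2}=\xi^{1/2}+\sqrt{\Delta/a}\le1+13\sqrt{q/\kappa}. \tag{7}
$$

On $\mathbb R^D$, define

$$
M=a\sum_{j=1}^{D-1}(e_j+e_{j+1})(e_j+e_{j+1})^\top
+a(1+\xi^{-1})e_1e_1^\top+a(1+\xi)e_De_D^\top. \tag{8}
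$$

**Spectrum.** Comparing entries shows that

$$
(4a+\Delta)I-M=\frac a\xi\sum_{j=1}^{D-1}(\xi e_j-e_{j+1})(\xi e_j-e_{j+1})^\top.
$$

The Gram matrix of the vectors $\xi e_j-e_{j+1}$ is tridiagonal, with diagonal entries $1+\xi^2$ and adjacent entries $-\xi$. Its eigenvalues are at least $(1-\xi)^2$. Thus $M$ has leading unit eigenvector $v\propto(\xi,\xi^2,\dots,\xi^D)$ and eigengap at least $\Delta$. Also,

$$
\operatorname{tr}M=a(8q+2)+\Delta\le R/8.
$$

**Allocation.** Write each of the $D+1$ terms in (8) as $tbb^\top$ with $\|b\|=1$. Represent it by $k=2\lceil nt/(2R)\rceil$ samples $\pm\sqrt{nt/k}\,b$, half with each sign. These samples are centered and have squared norms at most $R$. Their total number is at most $n/8+2(D+1)\le n/4$.

Place the samples for odd $j$ and for the two endpoint terms in the first quarter of the ring. Place those for even $j$ in the third quarter. Fill all remaining positions with zero samples.

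Let $V_l=\operatorname{span}(e_1,\dots,e_l)$. Products with samples in the first quarter preserve $V_l$ when $l$ is even. Products in the third quarter preserve it when $l$ is odd.

**Adversary.** We embed the instance in $\mathbb R^d$ by a matrix $U$ with orthonormal columns $u_1,\dots,u_D$, chosen during the run. Initially set $l=2q$, choose $u_1,\dots,u_l$, and provide

$$
w^0\propto\sum_{j\le2q}\xi^ju_j.
$$

The first half of $v$ carries at least half its squared norm, so $\mathcal E(w^0)\le1/2$.

Whenever the token is in the first quarter with $l$ odd, or in the third quarter with $l$ even, increase $l$ by one before answering any query. Choose the new $u_l$ orthogonal to all earlier columns and queries. At the end, choose the remaining columns orthogonal to the earlier columns, all queries, and the output. This is possible when $d$ exceeds $D$ plus the number of queries.

A query $y$ made at level $l$ then satisfies $U^\top y\in V_l$, and its answer depends only on columns already chosen. The answers are therefore consistent with the final instance. The embedding adds only zero eigenvalues, so it preserves the eigengap.

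Successive increases of $l$ occur in opposite quarters and are more than $N/4$ iterations apart. Hence $l\le3q$ after $qN/4$ iterations. The output is orthogonal to $u_{3q+1},\dots,u_{4q}$, so

$$
\mathcal E(w)\ge\frac{\xi^{6q}}{1+\xi^{2q}+\xi^{4q}+\xi^{6q}}\ge\frac{\xi^{6q}}4.
$$

Applying (7) completes the proof. ∎

### 4.3 Bounding the Sweep Error

For the rest of this section, we use the assumptions and parameters of Theorem 3.

**Lemma 2.** *With probability at least $1-\delta$, every order in $\Pi$ and every $\nu\in\sigma\mathbb Z\cap[\lambda_1,4\Lambda]$ satisfy*

$$
\|KS_\nu K-K\|\le\sigma/2,\qquad K=\nu I-A. \tag{9}
$$

For invertible $K$, this bounds the residual of a sweep by $(\sigma/2)\|K^{-1}r\|$. That is the kind of relative error an accelerated proximal method tolerates. Because (9) is an operator inequality, the input $r$ may depend on the shuffle in any way.

**Lemma 3.** *Suppose that (9) holds, $\mu>0$, $\lambda_1+\mu\le\lambda\le2\Lambda$ and $\tau\in(0,1)$. With $B=\lambda I-A$, the output $u$ of* Solve$(\lambda,\mu,b,\tau)$ *satisfies*

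$$
\|u-B^{-1}b\|_B\le\tau\|B^{-1}b\|_B.
$$

*The number of tours is*

$$
O\left(1+\frac{\log(2/\tau)}{\log(1+\sqrt{\mu/\sigma})}\right). \tag{10}
$$

### 4.4 Solving the Outer Recurrence

**Lemma 4.** *Suppose that (9) holds. Steps 1–2 of Algorithm 2 terminate after $O(p^2(\log n+\sqrt{\sigma/\Delta}))$ tours. At termination, $\lambda\le2\Lambda$ and*

$$
\zeta\Delta/8\le\mu\le\lambda-\lambda_1\le\zeta\Delta. \tag{11}
$$

For this final shift, let $B=\lambda I-A$, $P_1=v_1v_1^\top$, and

$$
G(w)=\frac{\|(I-P_1)w\|_B}{\|P_1w\|_B}.
$$

Since $v_1$ corresponds to the smallest eigenvalue of $B$, we have $\mathcal E(w)\le G(w)^2$.

**Lemma 5.** *Suppose that (9) and (11) hold. Let $\alpha_s=|\langle w^s,v_1\rangle|>0$, and suppose that*

$$
\varepsilon_s:=\tau_s\min\{1/\alpha_s,G(w^s)\}\le1/2.
$$

*Then*

$$
G(w^{s+1})\le2\min\{1/\alpha_s,\zeta G(w^s)\}+2\varepsilon_s.
$$

*Proof of Theorem 3.* Work on the event of Lemma 2. Lemma 4 bounds the cost of finding the shift.

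Since $\varepsilon_0\le\zeta\le1/8$, Lemma 5 gives $G(w^1)\le4/\alpha$. If $1\le s\le p$ and $G(w^s)\le4/\alpha$, then $\varepsilon_s\le\min\{1/2,\zeta G(w^s)\}$. Consequently,

$$
G(w^{s+1})\le4\zeta G(w^s)\le G(w^s)/2. \tag{12}
$$

By induction, $G(w^{p+1})\le2$. Thereafter $\tau_s=\zeta$ gives the same bound on $\varepsilon_s$, so (12) holds for all later $s$.

We count tours using (10), (11), and $1/\log(1+y)\le1+1/y$. For a step with $s>p$, there are two cases.

- If $\sigma\ge\Delta$, then $\zeta=1/8$ and $\mu\ge\Delta/64$. The step costs $O(\sqrt{\sigma/\Delta})$ tours and at least halves $G$.
- If $y=\Delta/\sigma>1$, then $2/\zeta=16\sqrt y$ and $\mu/\sigma\ge\sqrt y/64$. The step costs $O(1)$ tours and multiplies $G$ by at most $1/(2\sqrt y)\le1/(1+\sqrt y)$.

In either case, these steps reach $G^2\le\epsilon$ within

$$
O\left(1+\frac{\log(1/\epsilon)}{\log(1+\sqrt{\Delta/\sigma})}\right)
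$$

tours. In each of the first $p+1$ steps, the smaller tolerance adds at most $p$ to $\log(2/\tau_s)$. Together they cost $O(p^2(1+\sqrt{\sigma/\Delta}))$ tours. Adding the three costs and multiplying by $T$ proves (6). ∎

## 5 CONCLUSION & DISCUSSION

For arbitrary allocations, the optimal exponent of $R/\Delta$ among deterministic product methods is $1/3$. After one random allocation, a fixed walk attains the rate of accelerated variance reduction. With sufficiently many samples, the eigengap drops out of the complexity bound.

Our results concern one principal component and assume exact arithmetic. Theorem 2 does not cover randomized methods or methods that read and transmit samples directly, and we prove no matching lower bound under Assumption 4. It would be useful to extend Theorem 3 to $k$ components using only the gap $\lambda_k-\lambda_{k+1}$. The constant in (5) has not been optimized.

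## Appendix

## A MISSING PROOFS

### A.1 Technical Lemma

We use the following form of the matrix Freedman inequality.

**Lemma 6** (Tropp, 2011, Corollary 1.3). *Let $Z_1,\dots,Z_j$ be $d\times d$ martingale differences with $\|Z_i\|\le R$. Suppose that both $\sum_i\mathbb E_{i-1}[Z_iZ_i^\top]$ and $\sum_i\mathbb E_{i-1}[Z_i^\top Z_i]$ have norm at most $V$ almost surely. Then, for $t>0$,*

$$
\Pr\left(\Big\|\sum_iZ_i\Big\|\ge t\right)\le2d\exp\left(-\frac{t^2/2}{V+Rt/3}\right).
$$

### A.2 Proof of Lemma 1

**(a)** Put $\chi=\Delta/\lambda_1\le1$ and $r=R/\lambda_1\ge1$. We use the variable $z=1-\lambda/\lambda_1$. For $j\ge2$, the points $z_j=1-\lambda_j/\lambda_1$ lie in $[\chi,1]$. At most $2r$ of them are below $1/2$, because $\operatorname{tr}A\le R$. We need a polynomial satisfying

$$
P(0)=1,\qquad (z_j/\chi)P(z_j)^2\le4^{-k}\quad(j\ge2). \tag{13}
$$

For $h\in(0,1]$, let $a=\lceil\sqrt{h/\chi}\rceil$ if $h\ge\chi$, and let $a=0$ otherwise. In both cases, $a\le2\sqrt{h/\chi}$. With $\mathsf C_j$ denoting the Chebyshev polynomial of the first kind, define

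$$
\varphi(z)=(-1)^a\frac{\mathsf C_{2a+1}(\sqrt{z/h})}{(2a+1)\sqrt{z/h}}.
$$

This is a polynomial of degree $a$ with $\varphi(0)=1$. We have $|\mathsf C_{2a+1}|\le1$ on $[0,1]$. Factoring over its roots also gives $|\mathsf C_{2a+1}(y)|\le4^ay^{2a+1}$ for $y\ge1$. Hence

$$
\varphi(z)^2\le\frac\chi{4z}\quad(\chi\le z\le h),\qquad
|\varphi(z)|\le(4/h)^a\quad(h\le z\le1). \tag{14}
$$

Set $s=k/(r\sqrt\chi)$, so that $rs^{2/3}=\kappa^{1/3}k^{2/3}$.

If $s\le2$, take $h=1$ and $P=\varphi^k$. Then (14) implies (13), and $\deg P\le2rs\le3rs^{2/3}$.

If $s>2$, take $h=s^{-2}$, which gives $ak\le2r$. Define

$$
P(z)=\varphi(z)^k(1-z)^b\prod_{j:\,h<z_j<1/2}(1-z/z_j),
\qquad b=\lceil k+14r\log_2s\rceil.
$$

At a point $z_j\le h$, all factors other than $\varphi^k$ lie in $[0,1]$, so (13) follows from (14). At a point with $h<z_j<1/2$, the polynomial vanishes. At a point $z_j\ge1/2$, use $\chi^{-1/2}=sr/k\le s^{2r}$ to obtain

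$$
\frac{|P(z_j)|}{\sqrt\chi}
\le s^{2r}(4s^2)^{2r}(s^2)^{2r}2^{-b}
\le s^{14r}2^{-b}\le2^{-k}.
$$

Thus (13) holds at every $z_j$. Finally, $\deg P\le4r+b\le C(k+rs^{2/3})$.

**(b)** If $q\ge d-1$, a polynomial can vanish at all $\lambda_j$ with $j\ge2$, so $\omega_q=0$. Otherwise, take

$$
P(\lambda)=\prod_{j=2}^{q+1}\frac{\lambda-\lambda_j}{\lambda_1-\lambda_j}.
$$

It vanishes at $\lambda_2,\dots,\lambda_{q+1}$. For $i>q+1$, the arithmetic-geometric mean inequality gives

$$
|P(\lambda_i)|\le\prod_{j=2}^{q+1}\frac{\lambda_j}\Delta\le(\kappa/q)^q.
$$

The claim follows from $(\lambda_1-\lambda_i)/\Delta\le\kappa$. ∎

### A.3 Proof of Lemma 2

By (5) and $\sigma\le\Lambda\le R$, we have $n\ge250^2$ and $\Lambda/\sigma\le\sqrt n/250$. Thus $m\ge n/3$, there are fewer than $n$ shifts to consider, and $4\eta\Lambda\le1$. In particular, $0\preceq I-\eta K\preceq I$ for each shift. The matrices $A$ and $K$ do not depend on the shuffle.

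**Martingale estimates.** Fix an order in $\Pi$. The encountered samples $x_1,\dots,x_n$ form a uniformly random permutation of the dataset. Let $\mathbb E_j$ denote conditioning on the first $j$ samples, and put

$$
A^{(j)}=\frac1{n-j}\sum_{i>j}x_ix_i^\top,\qquad
\Xi_j=x_jx_j^\top-A^{(j-1)}.
$$

The matrix $A^{(j)}$ is determined by the first $j$ samples. For $j\le m$, we have $A^{(j-1)}\preceq2A$, and therefore

$$
\mathbb E_{j-1}\Xi_j=0,\qquad \|\Xi_j\|\le R,\qquad
\mathbb E_{j-1}\Xi_j^2\preceq RA^{(j-1)}\preceq2R\Lambda I.
$$

Fix $j\le m$ and predictable matrices $F_i,H_i$ of norm at most one. Apply Lemma 6 with $V=2mR\Lambda$ and $t=m\sigma/32$. Since $Rt/3\le mR\Lambda$,

$$
\Pr\left(\Big\|\sum_{i\le j}F_i\Xi_iH_i\Big\|\ge\frac{m\sigma}{32}\right)
\le2d\exp\left(-\frac{m\sigma^2}{6144R\Lambda}\right)\le2de^{-3\ell}. \tag{15}
$$

The bias due to sampling without replacement is controlled by the martingale of Serfling (1974):

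$$
A^{(j)}-A=-\frac1m\sum_{i\le j}\frac m{n-i}\Xi_i.
$$

As $m/(n-i)\le1$, applying (15) for each $j\le m$ gives, outside the corresponding failure events,

$$
\|A^{(j)}-A\|\le\sigma/32\qquad(0\le j\le m). \tag{16}
$$

Now fix a shift and run (2) with the matrix input $K$. Writing $E_j=x_jx_j^\top-A$, we obtain

$$
Y_0=\eta K,\qquad Y_j=(I-\eta K)Y_{j-1}+\eta K+\eta E_jY_{j-1}. \tag{17}
$$

Let $\widehat Y_j=Y_j\mathbf 1\{\|Y_j\|\le2\}$. Apply (15) with $H_i=\widehat Y_{i-1}/2$ in the following $m+1$ cases:

- $F_i=(I-\eta K)^{j-i}$, for each $1\le j\le m$;
- $F_i=I$ and $j=m$.

Since $E_i=\Xi_i+A^{(i-1)}-A$, these estimates and (16) give, in each case,

$$
\Big\|\sum_{i\le j}F_iE_i\widehat Y_{i-1}\Big\|
\le\frac{2m\sigma}{32}+\frac{2m\sigma}{32}=\frac1\eta. \tag{18}
$$

Across all shifts and orders, we have used (15) at most $n^2|\Pi|$ times. The total failure probability is at most $2dn^2|\Pi|e^{-3\ell}\le\delta$. Assume from now on that no failure occurs.

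**Stability.** Unrolling (17) gives

$$
Y_j=I-(I-\eta K)^{j+1}+\eta\sum_{i\le j}(I-\eta K)^{j-i}E_iY_{i-1}.
$$

We have $\|Y_0\|\le1$. If all earlier iterates have norm at most two, they equal their truncations, and (18) gives $\|Y_j\|\le2$. By induction, this bound holds for every $j\le m$.

**Averaging.** We sum the recursion, as in Polyak and Juditsky (1992). Since $(m+1)S_\nu K=\sum_{j=0}^mY_j$, summing (17) yields

$$
(m+1)(KS_\nu K-K)=\sum_{j=1}^mE_jY_{j-1}-\frac1\eta(I-\eta K)Y_m.
$$

The right side has norm at most $3/\eta=3m\sigma/8$. This proves (9). ∎

### A.4 Proof of Lemma 3

The shift used by Solve lies in $\sigma\mathbb Z\cap[\lambda_1,4\Lambda]$. Also, $\sigma\le\gamma<2\sigma$ and $K=B+\gamma I\succeq\gamma I$.

Consider one repetition, taking $(u,z)$ to $(u^+,z^+)$. Set

$$
g=Bu^+-b,\qquad h=u^+-y,\qquad h_*=-K^{-1}(By-b).
$$

Then $h=S_\nu Kh_*$, so

$$
g+\gamma h=K(h-h_*)=(KS_\nu K-K)h_*.
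$$

By (9), this vector has norm at most $\gamma\|h_*\|/2$. It follows that $\|h-h_*\|\le\|h_*\|/2$, and hence $\|h_*\|\le2\|h\|$. Therefore $\|g+\gamma h\|\le\gamma\|h\|$. Squaring gives

$$
\langle g,u^+-y\rangle\le-\frac{\|g\|^2}{2\gamma}. \tag{19}
$$

Let $u_*=B^{-1}b$ and $\bar u=u^+-g/\mu$. Define

$$
\phi(u)=\tfrac12\|u-u_*\|_B^2,\qquad
\Psi=\phi(u)+\tfrac\mu2\|z-u_*\|^2.
$$

Convexity, the bound $B\succeq\mu I$, and expansion of squares give

$$
\begin{aligned}
\phi(u^+)&\le\phi(u)+\langle g,u^+-u\rangle,\\
\phi(u^+)+\tfrac\mu2\|\bar u-u_*\|^2&\le\|g\|^2/(2\mu),\\
(1+a)\|z^+-u_*\|^2&=\|z-u_*\|^2+a\|\bar u-u_*\|^2-\beta\|z-\bar u\|^2,\\
\tfrac\mu2\|z-\bar u\|^2&\ge\langle g,z-u^+\rangle+\|g\|^2/(2\mu).
\end{aligned}
$$

Combining these relations with $(1+\beta)y=u+\beta z$, we obtain

$$
(1+a)\Psi^+-\Psi\le(1+\beta)\langle g,u^+-y\rangle+\frac{a-\beta}{2\mu}\|g\|^2.
$$

The right side is nonpositive by (19), because $a-\beta\le a^2=\mu/\gamma$.

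Initially $\Psi\le\|u_*\|_B^2$. The prescribed number of repetitions therefore gives $\phi(u)\le\tau^2\|u_*\|_B^2/2$, as required. Each repetition takes three tours and $a\ge\sqrt{\mu/(2\sigma)}$, which proves (10). ∎

### A.5 Proof of Lemma 4

Write $\mu_*=\lambda-\lambda_1$. We show that, whenever Step 1 starts,

$$
\lambda\le2\Lambda,\qquad \zeta\Delta/8\le\mu\le\mu_*\le7\mu. \tag{20}
$$

This holds initially. Assume it holds at the current stage, and let $u_0=w^0,u_1,\dots,u_p$ be the vectors in Step 1. With $\tau=\alpha/(4p)$, Lemma 3 implies

$$
\|u_i-B^{-1}u_{i-1}\|\le\tau\|u_{i-1}\|/\mu_*.
$$

Since $\|\mu_*B^{-1}\|=1$, induction on $i$ gives

$$
\|\mu_*^pu_p-(\mu_*B^{-1})^pw^0\|\le(1+\tau)^p-1\le\alpha/2.
$$

The norm of $(\mu_*B^{-1})^pw^0$ lies in $[\alpha,1]$. Thus $\alpha/2\le\mu_*^p\|u_p\|\le3/2$. By the choice of $p$,

$$
\hat\mu/2\le\mu_*\le2\hat\mu.
$$

If the search stops, then $\mu_*\le2\hat\mu\le\zeta\Delta$, which proves (11). Otherwise, the new values satisfy

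$$
\zeta\Delta/8<\mu^+=\hat\mu/4\le\mu_*^+\le7\mu^+,\qquad
\mu_*^+\le\tfrac78\mu_*.
$$

This preserves (20) and shows that there are $O(\log(2\Lambda/(\zeta\Delta)))$ stages.

Because $\log(2/\tau)=O(p)$, each stage costs $O(p^2(1+\sqrt{\sigma/\mu_*}))$ tours. Summing the geometric series gives a total of

$$
O\left(p^2\left[\log\frac{2\Lambda}{\zeta\Delta}+\sqrt{\frac\sigma{\zeta\Delta}}\right]\right).
$$

The claim follows from $\Lambda/\sigma\le\sqrt n$ and $\sigma/(\zeta\Delta)\le8(1+\sigma/\Delta)$. ∎

### A.6 Proof of Lemma 5

Write $w=w^s=\sum_jc_jv_j$, $\rho=w^\top Aw$ and $b_j=\lambda-\lambda_j$. An exact solve would produce

$$
u=w+B^{-1}g^s=(\lambda-\rho)B^{-1}w.
$$

In the eigenbasis,

$$
G(w)^2=\sum_{j\ge2}\frac{b_jc_j^2}{b_1c_1^2},\qquad
G(u)^2=\sum_{j\ge2}\frac{b_1c_j^2}{b_jc_1^2}.
$$

By (11), $b_1/b_j\le\zeta$ for $j\ge2$. Hence

$$
G(u)\le\min\{1/\alpha_s,\zeta G(w)\}. \tag{21}
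$$

Next, $\|P_1u\|_B^2=(\lambda-\rho)^2c_1^2/b_1$, while

$$
\|B^{-1}g^s\|_B^2
=(\lambda-\rho)^2w^\top B^{-1}w-(\lambda-\rho)
\le\frac{(\lambda-\rho)(\lambda_1-\rho)}{b_1}.
$$

Using $\lambda-\rho=b_1+(\lambda_1-\rho)$ and $0\le\lambda_1-\rho\le\sum_{j\ge2}b_jc_j^2$, we get

$$
\frac{\|B^{-1}g^s\|_B^2}{\|P_1u\|_B^2}
\le\frac{\lambda_1-\rho}{(\lambda-\rho)c_1^2}
\le\min\{1/\alpha_s^2,G(w)^2\}.
$$

Lemma 3 therefore gives $\|\widetilde w-u\|_B\le\varepsilon_s\|P_1u\|_B$. The projections $P_1$ and $I-P_1$ are orthogonal in the $B$-inner product. Thus $P_1\widetilde w\ne0$ and

$$
G(w^{s+1})=G(\widetilde w)\le\frac{G(u)+\varepsilon_s}{1-\varepsilon_s}.
$$

Combining this with (21) and $\varepsilon_s\le1/2$ proves the lemma. ∎
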